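\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumptions}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\fin}{\,\rule{1ex}{1.6ex}\,}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\C}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\og}{\overline g}

\title{Regularized Shanks transformations for analytic continuation when the domain is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the regularized topological Shanks transformation of Brezinski, Cipolla, Redivo-Zaglia and Saad as a summation method. Let a power series have a radius of convergence larger than $1$, let its coefficients be perturbed by at most $\delta$, and let $\omega$ be the harmonic measure of the unit circle in a domain to which its sum extends. A diagonally weighted form of the transformation, which is not told the domain, has an error of at most $\delta^{2\omega-1-o(1)}$, locally uniformly. For $1/2\le\omega<1$, no method ignorant of the domain can guarantee a larger exponent in terms of $\omega$. For scalar functions with finitely many branch points, the bound improves to $\delta^{\omega-o(1)}$ off the cut of minimal Green capacity. This is the minimax rate for holomorphic functions when the domain is known. For such functions and exact data, the unweighted transformation, with a parameter computed from the sequence, converges locally uniformly in Stahl's domain, at the rate that Pad\'e approximants attain in capacity.
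\end{abstract}

\section{Introduction}
\label{sec:intro}

Sequence transformations are used to accelerate convergent sequences, and also to recover the antilimit of divergent ones. The {\it Shanks transformation} \cite{sha} looks for coefficients $\alpha_0,\ldots,\alpha_k$, with sum $1$, such that
\begin{equation}\label{eq:shanks}
\alpha_0\Delta\bs_j+\cdots+\alpha_k\Delta\bs_{j+k}=0,\qquad j=0,\ldots,k-1,
\end{equation}
and returns $\alpha_0\bs_0+\cdots+\alpha_k\bs_k$. When it is applied to the partial sums of a scalar power series $f$, it gives the diagonal Pad\'e approximant. Thus, it can continue $f$ analytically without being told where the singularities are.

It has two well known defects. The first one is the presence of {\it spurious poles}. The theorems of Nuttall and Pommerenke \cite{pom} and of Stahl \cite{stahl} only give convergence in capacity, which guarantees nothing at a prescribed point. Even a locally uniformly convergent subsequence need not exist \cite{lub}, and this happens for algebraic functions too \cite{bus}. The second defect is the sensitivity to errors in the data, which create further poles, the Froissart doublets; see \cite{bm,cdm}.

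Stahl indicated that uniform convergence can be restored by deleting the poles which lie in the domain of convergence (see \cite[Sect.~1]{bm}), but this domain is usually unknown. Gonnet, G\"uttel and Trefethen \cite{ggt} regularized \eqref{eq:shanks} by the SVD, and asked whether the theorems of Pommerenke and Stahl then hold with uniform convergence. Their approximants can still have spurious poles \cite{mas,bm}. Least-squares Pad\'e approximants of meromorphic resolvents are studied in \cite{bnpp}. When the domain is known, optimal continuation is well understood, for exact data \cite{cd} and for perturbed data \cite{dt,tre}.

For accelerating fixed point iterations, Brezinski, Cipolla, Redivo-Zaglia and Saad \cite{bcrs} proposed to solve \eqref{eq:shanks} in the least-squares sense, with the constraint $\sum\alpha_i=1$ and the penalty $\lambda\|\ba\|^2$ of \cite{sab}. They named this method {\it Regularized Topological Shanks Acceleration} (RTSA), selected $\lambda$ by a grid search, and tested it numerically. For a power series, the constraint normalizes the denominator at the point of evaluation, so that the penalty acts against a pole at this very point. We turn this observation into convergence theorems, and we determine how $\lambda$ should be chosen. The price is that the result is not a rational function of $z$: it depends also on $\overline z$.

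The paper is organized as follows.
\begin{itemize}
\item[--] Section \ref{sec:general} defines the transformation, with diagonal weights adapted to the errors in the data, and proves a comparison inequality valid for every vector sequence.

\item[--] Section \ref{sec:noise} treats series with a radius of convergence larger than $1$ whose coefficients have errors of size $\delta$. Let $\omega$ be the harmonic measure of the unit circle in any domain of continuation. With $\lambda=\delta^2$, the error is at most $\delta^{2\omega-1-o(1)}$ (Theorem \ref{th:any}). For scalar functions with finitely many branch points, it is at most $\delta^{\omega-o(1)}$ in the extremal domain (Theorem \ref{th:branch}). Theorem \ref{th:lower} shows that $\omega$ is the best worst-case exponent for a known domain, and $2\omega-1$ for an unknown one when $\omega\ge1/2$.

\item[--] Section \ref{sec:exact} treats the RTSA itself. We obtain the Nuttall--Pommerenke theorem for vector series, and Stahl's theorem for scalar series with its full rate, both without exceptional set (Theorems \ref{th:polar} and \ref{th:stahl}). In the second case $\lambda$ is computed from the sequence, and Theorem \ref{th:sharp} shows that it cannot in general be taken exponentially smaller.
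\end{itemize}

We use the following notation. The vector of all ones is $\mathbf e$, the open unit disc is $\DD$, and $C$ denotes constants which may change from line to line. For a polynomial $b=\sum b_i\zeta^i$, we set $\|b\|_r^2=\sum|b_i|^2r^{2i}$ and $|b|_r=\max_{|\zeta|\le r}|b(\zeta)|$. A function {\it has finitely many branch points} in a region if it continues meromorphically along all the paths of this region which avoid a finite nonempty set, each point of the set being a branch point of some continuation. Algebraic functions which are not rational are the main example.

\section{Regularized transformations for general sequences}
\label{sec:general}

\subsection{A comparison inequality}

Let $\bs_0,\ldots,\bs_{2k}\in\C^p$, $\lambda>0$ and $\rho\ge1$. For $\bg\in\C^{k+1}$, let $(H_k\bg)_j=\sum_i\gamma_i\Delta\bs_{i+j}$, $0\le j<k$, and
$$
\res(\bg)^2=\sum_{j=0}^{k-1}\frac{\|(H_k\bg)_j\|^2}{\rho^{2j+2}},\qquad
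\|\bg\|_\rho^2=\sum_{i=0}^k\rho^{2i}|\gamma_i|^2,\qquad
J(\bg)=\res(\bg)^2+\lambda\|\bg\|_\rho^2 .
$$
The transformation is
\begin{equation}\label{eq:def}
\bt=\sum_{i=0}^k\alpha_i\bs_i,\qquad \ba=\underset{\mathbf e^T\bg=1}{\arg\min}\ J(\bg).
\end{equation}
If $A$ is the positive definite matrix of the form $J$, then $\ba=A^{-1}\mathbf e/(\mathbf e^TA^{-1}\mathbf e)$. For $\rho=1$, these are the coefficients of the RTSA.

\begin{lemma}\label{lem:compare}
For every $\bg$ such that $\mathbf e^T\bg=1$,
\begin{equation}\label{eq:compare}
\Big\|\bt-\sum_i\gamma_i\bs_i\Big\|\le (k+1)\,J(\bg)/\sqrt\lambda .
\end{equation}
If $\bt$ is computed from a sequence $(\widetilde\bs_n)$ with $\|\widetilde\bs_0-\bs_0\|\le\sqrt\lambda$ and $\|\Delta\widetilde\bs_n-\Delta\bs_n\|\le\sqrt\lambda\,\rho^{n+1}$, while $J(\bg)$ refers to $(\bs_n)$, then \eqref{eq:compare} holds with $4(k+1)^3$ in place of $k+1$.
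\end{lemma}

\pf Let $\mathbf a_j=\sum_i\alpha_i\bs_{i+j}$ and $\mathbf y=\sum_{i,j}\alpha_i\gamma_j\bs_{i+j}=\sum_j\gamma_j\mathbf a_j$. Since $\mathbf a_{j+1}-\mathbf a_j=(H_k\ba)_j$, we have $\|\mathbf a_j-\mathbf a_0\|\le\sqrt k\,\rho^j\res(\ba)$. Hence
$$\|\mathbf y-\bt\|\le(k+1)\|\bg\|_\rho\res(\ba).$$
The vector $\mathbf y$ is symmetric in $\ba$ and $\bg$, so that $\|\mathbf y-\sum\gamma_i\bs_i\|\le(k+1)\|\ba\|_\rho\res(\bg)$ too. By the Cauchy--Schwarz inequality,
$$\sqrt\lambda\,\big(\|\bg\|_\rho\res(\ba)+\|\ba\|_\rho\res(\bg)\big)\le\sqrt{J(\ba)J(\bg)}\le J(\bg),$$
which gives \eqref{eq:compare}.

The perturbation increases $\res(\bg)$ by at most $(k+1)\sqrt\lambda\|\bg\|_\rho$, and so it multiplies $J(\bg)$ by at most $3(k+1)^2$. It changes $\sum\gamma_i\bs_i$ by at most $(k+1)^{3/2}\sqrt\lambda\|\bg\|_\rho$. This is at most $(k+1)^2J(\bg)/\sqrt\lambda$, because $\|\bg\|_\rho\ge(k+1)^{-1/2}$. \fin

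\medskip

Applying two filters in either order is a device also used in adaptive filtering; see \cite{jn}.

\begin{rem}
In \cite{bcrs}, the extrapolated vector is $\mathbf a_k$ instead of $\mathbf a_0$. For $\rho=1$, we have $\|\mathbf a_j-\mathbf a_k\|\le\sqrt k\res(\ba)$. Thus Lemma \ref{lem:compare}, and all of Section \ref{sec:exact}, hold for this vector as well.
\end{rem}

\subsection{Power series}

From now on, $\bs_n=c_0+c_1z+\cdots+c_nz^n$ are the partial sums of $f(z)=\sum c_nz^n$, $c_n\in\C^p$. We work with the reciprocal variable, and set
$$\xi=1/z,\qquad F(\zeta)=f(1/\zeta)-c_0 .$$
We assume that $F$ is holomorphic in a domain $D=\overline\C\setminus K$, where $K\subset\C$ is compact and nonempty. For $\xi\in D$, $f(z)$ denotes the value of this continuation. The set $K$ is never used by the transformation.

For $u$ holomorphic near $K$, let
$$L(u)=\frac1{2\pi i}\oint_\Gamma uF\,d\zeta,$$
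where $\Gamma$ is a cycle close to $K$ which winds once around it. Thus $L(\zeta^n)=c_{n+1}$. For a polynomial $b$, we write $bF=P_b+R_b$, where $P_b$ is a polynomial and $R_b(\infty)=0$. Then
$$R_b(\xi)=L\Big(\frac{b}{\xi-\zeta}\Big),\qquad\hbox{and}\qquad R_b=\sum_{j\ge0}L(\zeta^jb)\,\zeta^{-j-1}\quad\hbox{near }\infty .$$

Let $\deg b\le k$, $b(\xi)=1$, $\gamma_i=b_i\xi^i$ and $r=\rho|\xi|$. A direct computation gives $\|\bg\|_\rho=\|b\|_r$, $(H_k\bg)_j=z^{j+1}L(\zeta^jb)$, and $\sum\gamma_i\bs_i=c_0+P_b(\xi)$. By Lemma \ref{lem:compare}, every such polynomial gives the bound
\begin{equation}\label{eq:main}
\|\bt-f(z)\|\le\|R_b(\xi)\|+4(k+1)^3\Big(\sqrt\lambda\,\|b\|_r^2+\frac1{\sqrt\lambda}\sum_{j<k}\frac{\|L(\zeta^jb)\|^2}{r^{2j+2}}\Big),
\end{equation}
even when each $c_n$ is known only up to an error $\sqrt\lambda\,r^n$.

\section{Summation of perturbed series}
\label{sec:noise}

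In this Section, $K\subset\DD$, and the data are arbitrary vectors $\widetilde c_n$ with $\|\widetilde c_n-c_n\|\le\delta<1$. For $|z|>1$, we denote by $\bt_\delta(z)$ the transformation \eqref{eq:def} of the perturbed partial sums, with
$$\lambda=\delta^2,\qquad\rho=|z|,\qquad k=\lceil N^2\rceil,\qquad\hbox{where } N=\log(1/\delta).$$
Thus $r=1$ in \eqref{eq:main}.

We need some classical facts on Green potentials \cite{ag,st}. Let
$$G(\zeta,t)=\log\Big|\frac{1-\overline t\zeta}{\zeta-t}\Big|,\qquad U^\mu=\int G(\cdot,t)\,d\mu(t),\qquad I(\mu,\nu)=\int U^\mu d\nu .$$
The energy $I(\mu)=I(\mu,\mu)$ is nonnegative for signed measures of finite energy. The capacitary measure $\mu_K$ is carried by $\partial K$, and its mass is the {\it Green capacity} $\operatorname{cap}_\DD K$. Its potential equals $1$ in the interior of $K$, and $1-\omega$ in $\DD\setminus K$, where $\omega=\omega_K$ is the harmonic measure of the unit circle in $\DD\setminus K$. When compact neighborhoods $K'$ decrease to $K$, their capacities tend to that of $K$, and $\omega_{K'}\to\omega$ locally uniformly in $\DD\setminus K$.

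For a positive measure $\mu$ with compact support in $\DD$, there are finite Blaschke products $B_N$, with zeros in $\operatorname{supp}\mu$, such that
\begin{equation}\label{eq:blaschke}
N^{-1}\log|B_N|\to-U^\mu\quad\hbox{locally uniformly in }\DD\setminus\operatorname{supp}\mu .
\end{equation}
Indeed, it suffices that the counting measures of the zeros, divided by $N$, tend weakly to $\mu$.

\subsection{Arbitrary singularities}

Fix $\xi\in\DD\setminus K$, and let $\beta(\zeta)=(\zeta-\xi)/(1-\overline\xi\zeta)$. On the Hardy space $H^2$ of $\DD$, we define the Hankel operators
$$T_mu=\big(L(\zeta^ju\beta^{-m})\big)_{j\ge0},\qquad m=0,1,\ldots,$$
with values in $\ell^2$. The cycle $\Gamma$ does not wind around $\xi$. For each component of $F$, the norm of $T_mu$ is the supremum of $|L(uv\beta^{-m})|$ over the unit ball of $v\in H^2$. Multiplication by $\beta$ being an isometry,
\begin{equation}\label{eq:mono}
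T_m(\beta u)=T_{m-1}u,\qquad\|T_{m-1}u\|\le\|T_mu\| .
\end{equation}
The error is governed by the quantity
$$Q(\xi)=\min\big\{\|u\|^2+\delta^{-2}\|T_1u\|^2:\ u\in H^2,\ u(\xi)=1\big\}\ \ge\ 1-|\xi|^2 .$$

\begin{lemma}\label{lem:Q}
Let $V\subset\DD\setminus K$ be compact, and $0<\varepsilon<1$. For small $\delta$ and all $\xi\in V\setminus\{0\}$,
$$Q(\xi)\le\delta^{-2(1-\omega(\xi))-\varepsilon}\qquad\hbox{and}\qquad\|\bt_\delta(z)-f(z)\|\le Ck^3\delta\,Q(\xi).$$
\end{lemma}

\pf Take a compact neighborhood $K'\subset\DD\setminus V$ of $K$ such that $\omega_{K'}\ge\omega-\varepsilon/4$ on $V$, and take $\Gamma$ in its interior. Then $\|T_1u\|\le C\max_\Gamma|u|$, uniformly for $\xi\in V$. By \eqref{eq:blaschke} with $\mu=\mu_{K'}$, we have $|B_N|=\delta^{1+o(1)}$ on $\Gamma$, and $|B_N(\xi)|=\delta^{1-\omega_{K'}(\xi)+o(1)}$. The choice $u=B_N/B_N(\xi)$ gives the first inequality.

Now let $u$ attain $Q(\xi)$, and let $u_k$ be its Taylor polynomial of degree $k$. For some $\theta<1$, we have $|u-u_k|\le C\theta^k\|u\|$ on $\Gamma\cup V$. This is $o(\delta)$, since $\|u\|\le\delta^{-3/2}$ and $k\ge N^2$. Thus $b=u_k/u_k(\xi)$ satisfies
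$$\|b\|_1^2+\delta^{-2}\|T_1b\|^2\le CQ(\xi).$$
Moreover, $\|T_0b\|\le\|T_1b\|$, and $R_b(\xi)=-\sum_j\overline\xi^{\,j}(T_1b)_j$ has a norm of at most $C\|T_1b\|$. The second inequality follows from \eqref{eq:main}. \fin

\medskip

Since $k^3=\delta^{-o(1)}$, we have proved the following result.

\begin{theorem}\label{th:any}
Let $F$ be holomorphic outside $K\subset\DD$, let $V\subset\DD\setminus K$ be compact, and let $\varepsilon>0$. There is $\delta_0>0$ such that, for $\delta<\delta_0$ and all perturbations of size at most $\delta$,
$$\|\bt_\delta(z)-f(z)\|\le\delta^{\,2\omega(\xi)-1-\varepsilon},\qquad\xi=1/z\in V .$$
The number $\delta_0$ depends on $F$ only through an upper bound for $\|F\|$ on a compact subset of $D$.
\end{theorem}

Natural boundaries are allowed, and convergence is obtained wherever $\omega>1/2$. If $K$ has capacity zero, then $\omega=1$, and the error is at most $\delta^{1-o(1)}$ at every regular point with $|z|>1$.

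\subsection{Functions with branch points}

Let $E_n$ be the distance, in $L^2$ of the unit circle with normalized measure, from $F$ to the rational functions of degree at most $n$ which have their poles in $\DD$ and vanish at infinity.

\begin{assumptions}\label{as:rate}
$F$ is scalar, $c=\operatorname{cap}_\DD K>0$, and $\liminf E_n^{1/n}\ge e^{-2/c}$.
\end{assumptions}

Let $F$ be holomorphic for $|\zeta|\ge1$ and have finitely many branch points in $\DD$. Among the compact sets outside which $F$ is single-valued and meromorphic, there is one of minimal Green capacity $c$, and $E_n^{1/n}\to e^{-2/c}$. This was proved by Gonchar and Rakhmanov \cite{gr} for the uniform norm, and by Baratchart, Stahl and Yattselev \cite{bsy} in the form stated here. Adding the poles of $F$ to this set changes neither $c$ nor $\omega$, and gives a set $K$ for which Assumption \ref{as:rate} holds.

This assumption says nothing about individual points. We reach them through the Fredholm determinants
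$$\mathcal D_m=\det A_m,\qquad A_m=\operatorname{Id}+\delta^{-2}T_m^*T_m .$$
They are well defined, since the entries of $T_m$ decrease geometrically. Notice that $\mathcal D_0$ does not depend on $\xi$.

\begin{lemma}\label{lem:convex}
For all $m\ge1$, $Q(\xi)^m\le\mathcal D_m/\mathcal D_0$.
\end{lemma}

\pf Let $e$ be the normalized reproducing kernel of $H^2$ at $\xi$. Then $\langle u,e\rangle=(1-|\xi|^2)^{1/2}u(\xi)$ and $e^\perp=\beta H^2$. By \eqref{eq:mono}, the compression of $A_j$ to $e^\perp$ is unitarily equivalent to $A_{j-1}$. Cramer's rule gives, for $j\ge1$,
$$\frac{\mathcal D_j}{\mathcal D_{j-1}}=\frac1{\langle A_j^{-1}e,e\rangle}=\min_{\langle u,e\rangle=1}\langle A_ju,u\rangle\ge\min_{\langle u,e\rangle=1}\langle A_1u,u\rangle=\frac{Q(\xi)}{1-|\xi|^2},$$
where the inequality also comes from \eqref{eq:mono}. We multiply these relations for $j=1,\ldots,m$. \fin

\medskip

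For $m=0$, the next lemma is essentially the estimate for products of singular values due to Parfenov \cite{par} and Prokhorov \cite{pro}. What matters here is the coefficient of $Nm$.

\begin{lemma}\label{lem:det}
Let $F$ be scalar, and let $K'\subset\DD$ be a compact neighborhood of $K$. If the closed disc with center $\xi$ and radius $a$ lies in $\DD\setminus K'$, then
$$\log\mathcal D_m\le\frac{N^2}2\operatorname{cap}_\DD K'+Nm\,(1-\omega_{K'}(\xi))+\frac{m^2}2\log\frac1a+C,$$
where $C$ depends only on $F$ and $K'$.
\end{lemma}

\pf Take $\Gamma$ in the interior of $K'$. In the monomial basis,
$$T_m=\frac1{2\pi i}\oint_\Gamma\kappa(t)\kappa(t)^TF(t)\beta(t)^{-m}dt,\qquad\kappa(t)=(1,t,t^2,\ldots)^T .$$
We have $\mathcal D_m=\sum_{n\ge0}e^{2nN}\|\wedge^nT_m\|_{HS}^2$, where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. By Andr\'eief's identity for the minors, $n!\wedge^nT_m$ is the corresponding $n$-fold integral of the rank one operators $vv^T$, with $v=\kappa(t_1)\wedge\cdots\wedge\kappa(t_n)$. By Cauchy's determinant formula, their norm is
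$$\|v\|^2=\det\Big[\frac1{1-t_i\overline t_j}\Big]=\prod_i\frac1{1-|t_i|^2}\ \exp\Big(-\sum_{i\ne j}G(t_i,t_j)\Big).$$
Since $|\beta|=e^{-G(\cdot,\xi)}$, it follows that
\begin{equation}\label{eq:gas}
\sqrt{\mathcal D_m}\le\sum_{n\ge0}\frac{C^n}{n!}\max_{t_1,\ldots,t_n\in\Gamma}\exp\Big(nN+m\sum_iG(t_i,\xi)-\sum_{i\ne j}G(t_i,t_j)\Big).
\end{equation}

Fix $0<\eta<\dist(\Gamma,\partial K')$. Let $\nu_i$ be the uniform probability measure on the circle $|\zeta-t_i|=\eta$, and $\nu=\sum\nu_i$. We have $I(\nu_i)\le\log(1/\eta)$ and, by superharmonicity, $I(\nu_i,\nu_j)\le G(t_i,t_j)$. Let $\sigma$ be the uniform probability measure on $|\zeta-\xi|=a$, and $\tau=N\mu_{K'}+m\sigma$. In the interior of $K'$, the potential $U^\tau=N+mG(\cdot,\xi)$ is harmonic. Hence the exponent in \eqref{eq:gas} is at most
$$I(\tau,\nu)-I(\nu)+n\log(1/\eta)\le\tfrac14I(\tau)+n\log(1/\eta),$$
because $I(\tau/2-\nu)\ge0$. Summing the series, we get $\log\mathcal D_m\le I(\tau)/2+2C/\eta$. Finally,
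$$I(\tau)=N^2\operatorname{cap}_\DD K'+2Nm\,(1-\omega_{K'}(\xi))+m^2I(\sigma),$$
and $I(\sigma)\le\log(1/a)$. \fin

\begin{theorem}\label{th:branch}
Let Assumption \ref{as:rate} hold, let $V\subset\DD\setminus K$ be compact, and let $\varepsilon>0$. For small $\delta$ and all perturbations of size at most $\delta$,
$$|\bt_\delta(z)-f(z)|\le\delta^{\,\omega(\xi)-\varepsilon},\qquad\xi=1/z\in V .$$
\end{theorem}

\pf Let $\sigma_0\ge\sigma_1\ge\cdots$ be the singular values of $T_0$. By the theorem of Adamjan, Arov and Krein \cite{aak}, there is a Hankel operator of rank at most $n$ at distance $\sigma_n$ from $T_0$. By Kronecker's theorem, its first column lists the coefficients of one of the rational functions which define $E_n$. Looking at the first column of the difference, we get $\sigma_n\ge E_n$. Thus
$$\log\mathcal D_0\ge2\sum_{n\le cN/2}(N+\log\sigma_n)\ge\frac{cN^2}2-o(N^2).$$
Fix $0<a<\dist(V,K\cup\partial\DD)$. Given $\theta>0$, choose $K'$ at a distance larger than $a$ from $V$, with $\operatorname{cap}_\DD K'\le c+\theta^2$, and $\omega_{K'}\ge\omega-\theta$ on $V$. Lemmas \ref{lem:convex} and \ref{lem:det}, with $m=\lceil\theta N\rceil$, give
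$$\frac{\log Q(\xi)}N\le1-\omega(\xi)+\frac\theta2\Big(3+\log\frac1a\Big)+o(1),$$
uniformly on $V$. Since $\theta$ is arbitrary, Lemma \ref{lem:Q} concludes the proof. \fin

\medskip

As $\omega>0$ in $\DD\setminus K$, the same transformation, with the same parameters, now converges at every point off the cut.

\subsection{Optimality of the exponents}

We call {\it method} any map which assigns an estimate of $f(z)$ to $\delta$ and to the whole sequence $(\widetilde c_n)_{n\ge0}$. Let $\mathcal B(K)$ be the class of scalar series such that $f(1/\zeta)$ is holomorphic and bounded by $1$ outside $K$. The bound of Theorem \ref{th:any} is uniform over this class. Worst-case errors refer to all the functions of a class and all the perturbations of size at most $\delta$.

\begin{theorem}\label{th:lower}
Let $0<|\xi|<1$ and $\varepsilon>0$.
\begin{itemize}
\item[(a)] Let $K\subset\DD$ have positive capacity and connected complement, and let $K'\subset\DD$ be any compact neighborhood of $K$, with $\xi\notin K'$. For small $\delta$, every method has a worst-case error of at least $\delta^{\omega_K(\xi)+\varepsilon}$ on the functions of $\mathcal B(K')$ for which $F$ is holomorphic outside $K$.
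\item[(b)] Let $1/2\le\omega_0<1$. There are two closed Jordan domains $K_1,K_2\subset\DD\setminus\{\xi\}$, with $\omega_{K_i}(\xi)\ge\omega_0$, such that, for small $\delta$, every method has a worst-case error of at least $\delta^{2\omega_0-1+\varepsilon}$ on $\mathcal B(K_1)\cup\mathcal B(K_2)$.
\end{itemize}
\end{theorem}

\pf (a) Take $\mu=\mu_K$ in \eqref{eq:blaschke}, and $\varphi=\delta/B_N$. Since $|\varphi|\le\delta$ for $|\zeta|\ge1$, the coefficients of $\varphi(1/z)$ are bounded by $\delta$. Moreover, $|\varphi|=\delta^{\omega_K+o(1)}$ locally uniformly in $\DD\setminus K$. By the maximum principle, $\varphi\to0$ uniformly outside every neighborhood of $K$. The data $\widetilde c_n=0$ are compatible with both $\varphi$ and $-\varphi$, which proves (a).

(b) Let $I$ be a finite union of closed nondegenerate arcs of the unit circle. As $\theta\uparrow1$, $1-\omega_{\theta I}(\xi)$ tends to the harmonic measure of $I$ at $\xi$ in $\DD$. This follows from Poisson's formula in $|\zeta|<\theta$: the boundary value at $\theta t$ equals $1$ for $t\in I$, and tends to $0$ for $t\notin I$.

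Take two disjoint closed arcs $I_1,I_2$, each of harmonic measure slightly less than $1-\omega_0$, and $\theta$ close to $1$. Then $\omega_{\theta I_i}(\xi)>\omega_0$, while $K=\theta I_1\cup\theta I_2$ satisfies $\omega_K(\xi)<2\omega_0-1+\varepsilon/2$. Let $K_i$ be a thin Jordan neighborhood of $\theta I_i$, with $\omega_{K_i}(\xi)\ge\omega_0$. Write the function $\varphi$ of part (a) as $\varphi_1-\varphi_2$, where $\varphi_i$ has its poles on $\theta I_i$ and $\varphi_2(\infty)=0$. By Cauchy's formula on a fixed curve inside $K_i$, $\varphi_i\to0$ uniformly outside $K_i$. Thus $\varphi_i(1/z)\in\mathcal B(K_i)$ for small $\delta$. The coefficients of these two series differ by at most $\delta$, and their values at $z$ differ by $\delta^{\omega_K(\xi)+o(1)}$. \fin

\medskip

Part (a) is the classical sharpness of the two-constants theorem; compare \cite{tre}. It concerns the class of all holomorphic functions, and does not exclude faster methods designed for algebraic functions only.

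\section{Summation by the unweighted transformation}
\label{sec:exact}

We now take $\rho=1$, that is the RTSA, and let $k\to\infty$. The set $K$ need not lie in $\DD$. We write $\bt_{k,\lambda}(z)$ for the result, and we have $r=|\xi|$ in \eqref{eq:main}. Throughout, $V$ is a closed, possibly unbounded, subset of $\C$ disjoint from $K\cup\{0\}$. Since the transformation is exact at $z=0$, uniformity on such sets means local uniformity in $\{z\in\C:1/z\in D\}$.

\subsection{Single-valued functions}

\begin{theorem}\label{th:polar}
Let $F$ be vector-valued, let $K$ have logarithmic capacity zero, and let $\lambda=\eta^{2k}$ with any fixed $0<\eta<1$. Then
$$\limsup_{k\to\infty}\ \sup_{1/z\in V}\|\bt_{k,\lambda}(z)-f(z)\|^{1/k}\le\eta .$$
\end{theorem}

\pf Let $2a=\dist(V,K\cup\{0\})$. There is $C_0>1$ such that $|\zeta-y|\le C_0|\xi-y|$ for $y\in K$, $\xi\in V$ and $|\zeta|=|\xi|$, and such that $|t|\le C_0|\xi|$ when $\dist(t,K)\le a$. Let $\theta,\tau\in(0,1)$. A Fekete polynomial $h$ of $K$, monic and of large degree $\nu$, has its zeros in $K$ and satisfies $|h|<(2a\tau)^\nu$ on $K$. Take $\Gamma$ in the open set where this inequality holds and $\dist(\cdot,K)<a$.

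The polynomial $b=(h/h(\xi))^{\lfloor\theta k/\nu\rfloor}$ satisfies $\|b\|_r\le C_0^{\theta k}$, and $|b|\le C\tau^{\theta k}$ on $\Gamma$. By \eqref{eq:main}, the upper limit is at most $\max\{\tau^\theta,\ \eta C_0^{2\theta},\ C_0^2\tau^{2\theta}/\eta\}$. Let $\tau\to0$, and then $\theta\to0$. \fin

\subsection{The Pad\'e denominators}

Let $F$ be scalar. Let $q_n\ne0$ be any polynomial of degree at most $n$ such that $R_n:=R_{q_n}=O(\zeta^{-n-1})$. The Pad\'e approximant is $\pi_n=P_{q_n}/q_n$. If $K$ has positive logarithmic capacity, let $g$ be the Green function of $D$ with pole at infinity, extended to a subharmonic function on $\C$. The function
$$\og(r)=\max_{|\zeta|\le r}g(\zeta),\qquad r>0,$$
is positive and continuous. Convergence in measure refers to the area, on bounded sets.

\begin{assumptions}\label{as:stahl}
$F$ is scalar, $K$ has zero area and positive logarithmic capacity, and $\frac1{2n}\log|F-\pi_n|\to-g$ in measure.
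\end{assumptions}

Let $F$ have finitely many branch points in $\overline\C$. By Stahl's theorem \cite{stahl}, in particular Theorem 1.2 there, this limit holds in capacity, hence in measure, outside the cut of minimal logarithmic capacity. This cut consists of analytic arcs and of a set of capacity zero. Thus Assumption \ref{as:stahl} holds, $K$ being the cut together with the poles of $F$. Stahl states his theorem for all singular sets of capacity zero; see \cite{kom} about the existence of the extremal domain in this generality.

We begin with some facts on polynomials. The Mahler measure of $h=h_0\prod(\zeta-y)$ is $M(h)=|h_0|\prod\max(1,|y|)$. We also use the compactness theorem and Hartogs' lemma for subharmonic functions \cite[Th.~4.1.9]{hor}.

\begin{lemma}\label{lem:poly}
Let $h\ne0$ have degree $d$.
\begin{itemize}
\item[(a)] We have $|h|_r\le M(h)(1+r)^d$ and, for each disc $\Omega$, $\int_\Omega\big|\log(|h|/M(h))\big|\le C_\Omega d$.
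\item[(b)] For $x\in\C$ and $0<a\le1$, there is a circle with center $x$ and radius in $[a,2a]$ on which $|h|\ge M(h)\big(a/(8|x|+16)\big)^d$.
\item[(c)] If $\deg h_n\le n$ and $\frac1n\log|h_n|\to g$ in measure, then the convergence holds in $L^1_{\rm loc}$, and $\log|h_n|_r=(1+o(1))\,n\og(r)$ uniformly for $r\ge r_0>0$.
\end{itemize}
\end{lemma}

\pf The quotient $|h|/M(h)$ is the product of the factors $|\zeta-y|/\max(1,|y|)$, and (a) holds for each of them.

In (b), the factors with $|y|\ge2|x|+4$ are at least $1/2$. For the other ones, we use $|\zeta-y|\ge\big||\zeta-x|-|y-x|\big|$, and the fact that a monic polynomial of degree $l$ reaches the modulus $(a/4)^l$ on $[a,2a]$.

In (c), part (a) shows that $\frac1n\log M(h_n)$ is bounded, so that the functions are locally uniformly bounded above. Compactness gives the convergence in $L^1_{\rm loc}$. For a fixed $r$, Hartogs' lemma gives $\limsup\frac1n\log|h_n|_r\le\og(r)$. The lower limit is at least the essential supremum of $g$ on $|\zeta|<r$, which is $\og(r)$. All these functions of $\log r$ are convex, with slopes in $[0,1]$, and the slope of $\og$ tends to $1$. This gives the uniformity. \fin

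\medskip

For $n<m$, we set
$$W_{n,m}=q_mR_n-q_nR_m=q_nq_m(\pi_m-\pi_n).$$
The second expression shows that it is a polynomial, and the first one that its degree is less than $m-n$. Let $D_a=\{\zeta\in\C:\dist(\zeta,K)\ge a\}$. On this set, $g$ is comparable to $\log(2+|\zeta|)$.

\begin{lemma}\label{lem:pade}
Let Assumption \ref{as:stahl} hold, and normalize $q_n$ by $|q_n|_1=e^{n\og(1)}$.
\begin{itemize}
\item[(a)] $\frac1n\log|q_n|\to g$ in $L^1_{\rm loc}$. If $d/n\to\theta>0$, then $\frac1d\log|W_{n,n+d}|\to g$ in measure.
\item[(b)] Let $0<a\le1$ and $\varepsilon>0$. For large $n$, we have $|R_n|\le e^{-(1-\varepsilon)ng}$ on $D_a$, and each $x\in D_{4a}$ is the center of a circle, with radius in $[a,2a]$, on which $|q_n|\ge e^{(1-\varepsilon)ng}$.
\end{itemize}
\end{lemma}

\pf (a) The functions $\frac1n\log|q_n|$ are relatively compact in $L^1_{\rm loc}$. Let $u$ be the limit of a subsequence. Fix $\theta>0$, and set $d=\lceil\theta n\rceil$, $m=n+d$, $l=n+2d$. Then
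$$\frac{W_{n,m}W_{n,l}}{W_{m,l}}=q_n^2\,\frac{(\pi_m-\pi_n)(\pi_l-\pi_n)}{\pi_l-\pi_m}.$$
By Assumption \ref{as:stahl}, each difference has the size of the error of its term of lower index. Hence, $\frac1n\log|\cdot|$ of the right-hand side tends in measure to $2(u-g)+2\theta g$. Applying Lemma \ref{lem:poly}(a) to the left-hand side, and then Fatou's lemma, we see that this limit is within $4C_\Omega\theta$ of a constant in $L^1(\Omega)$. As $\theta$ is arbitrary, $u-g$ is constant. The constant is zero by Lemma \ref{lem:poly}(c) and the normalization. The claim on $W_{n,n+d}$ follows from its definition.

(b) The functions $\frac1n\log|R_n|$ are locally uniformly bounded above in $D\setminus\{\infty\}$, by the integral formula for $R_n$, and they tend to $-g$ in measure. Compactness and Hartogs' lemma give the first claim on the bounded parts of $D_a$. The maximum principle for $\log|R_n|+ng$ extends it to a neighborhood of infinity.

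Write $q_n=h_nv_n$, where $v_n$ collects the zeros lying in $D_a$, and $M(v_n)=1$. By (a), the zero counting measures of $q_n$, divided by $n$, tend to the equilibrium measure of $K$. So $\deg h_n=n-o(n)$ and $\deg v_n=o(n)$. By Lemma \ref{lem:poly}(a), $\frac1n\log|h_n|\to g$ in $L^1_{\rm loc}$ and, by harmonicity, uniformly on the bounded parts of $D_{2a}$. Since $\log|h_n|-(\deg h_n)g$ is harmonic at infinity, $\log|h_n|=(1+o(1))ng$ uniformly on $D_{2a}$. It remains to apply Lemma \ref{lem:poly}(b) to $v_n$. \fin

\subsection{Uniform convergence and choice of the parameter}

The polynomial $q_k/q_k(\xi)$ is useless in \eqref{eq:main} when $\xi$ is close to a spurious pole. The next lemma provides a substitute at every point. Its starting idea, that a Wronskian prevents two denominators from being small simultaneously, is familiar for complex Jacobi matrices \cite{beck}. Here, the Pad\'e table need not be normal, and no fixed bound on the number of spurious poles is assumed.

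\begin{lemma}\label{lem:b}
Let Assumption \ref{as:stahl} hold, and let $\varepsilon>0$. For large $k$ and every $\xi\in V$, there is a polynomial $b$, with $\deg b\le k$ and $b(\xi)=1$, such that
$$\|b\|_r\le e^{k(\og-g+\varepsilon\og)},\qquad|R_b(\xi)|+\max_{j<k}\frac{|L(\zeta^jb)|}{r^{j+1}}\le e^{-k(\og+g-\varepsilon\og)},$$
where $r=|\xi|$, $g=g(\xi)$ and $\og=\og(r)$.
\end{lemma}

\pf Let $\varepsilon<1$. We write $X\lesssim X'$ if $X\le e^{C\varepsilon k\og}X'$ for large $k$, uniformly in $\xi\in V$, with an absolute constant $C$. It suffices to prove the bounds in this sense.

{\it Step 1: two circles.} We choose $a\le1/5$ so small that, for all $\xi\in V$,
\begin{itemize}
\item[--] $\xi\in D_{4a}$, $\log(1+3a/r)\le\varepsilon\og$, and $|g(t)-g(\xi)|\le\varepsilon\og$ for $|t-\xi|\le2a$;
\item[--] there is $x\in D_{4a}$, with $|x|\le r-5a$, such that $g(t)\ge(1-\varepsilon)\og$ for $|t-x|\le2a$.
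\end{itemize}
For large $r$, we can take $x=r-1$. For any other $r$, since $K$ has zero area, the disc $|t|<r$ contains a point of $D$ where $g>(1-\varepsilon)\og(r)$. This point serves for all the neighboring values of $r$, and compactness gives a common $a$.

Let $\Lambda=16(r+2)/a$, $d=\lceil\theta k\rceil$ and $m=k+d$, where $\theta\in(0,\varepsilon]$ is so small that $\theta\log\Lambda\le\varepsilon\og$ on $V$. Thus $\Lambda^d\lesssim1$. Put $W=W_{k,m}$. By Lemmas \ref{lem:poly} and \ref{lem:pade}, $M(W)\ge2^{-d}|W|_1\ge2^{-d}$ for large $k$. The same lemmas give circles $\mathcal C$ and $\mathcal C'$, with centers $\xi$ and $x$ and radii in $[a,2a]$, such that, for $n=k$ and $n=m$,
\begin{equation}\label{eq:circles}
\begin{gathered}
|q_n|_{r+3a}\lesssim e^{k\og},\\
|W|^{-1}\lesssim1\ \hbox{ and }\ |R_n|\lesssim e^{-kg}\ \hbox{ on }\mathcal C,\qquad
|q_k|^{-1},\ |R_n|\lesssim e^{-k\og}\ \hbox{ on }\mathcal C' .
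\end{gathered}
\end{equation}
The distance between the two circles is at least $a$.

{\it Step 2: a polynomial equal to $1$ at $\xi$.} For $t\in\mathcal C$, let
$$\Phi(\zeta,t)=\frac{q_m(\zeta)R_k(t)-q_k(\zeta)R_m(t)}{W(t)},\qquad\Psi(\zeta,t)=\frac{R_m(\zeta)R_k(t)-R_k(\zeta)R_m(t)}{W(t)} .$$
Then $\Phi(t,t)=1$, $\Psi(t,t)=0$, and $R_{\Phi(\cdot,t)}=\Psi(\cdot,t)$. The polynomial
$$Y(\zeta)=\frac1{2\pi i}\oint_{\mathcal C}\Big(\frac{\Phi(\zeta,t)-1}{\zeta-t}+\frac{\Phi(\zeta,t)}{t-\xi}\Big)dt$$
has degree at most $m$, and $Y(\xi)=1$. For any polynomial $h$, the remainder associated with $(h(\zeta)-h(t))/(\zeta-t)$ is
$$\frac{R_h(\zeta)-R_h(t)}{\zeta-t}-h(t)\,\frac{F(\zeta)-F(t)}{\zeta-t}.$$
For $h=\Phi(\cdot,t)$ we have $h(t)=1$, so the last term is holomorphic in $t$ inside $\mathcal C$, and its integral vanishes. Therefore
$$R_Y(\zeta)=\frac1{2\pi i}\oint_{\mathcal C}\Psi(\zeta,t)\Big(\frac1{\zeta-t}+\frac1{t-\xi}\Big)dt .$$
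In particular, $R_Y(\xi)=0$ and $R_Y=O(\zeta^{-k-1})$. Estimating $Y$ on $|\zeta|=r+3a$, and $R_Y$ on $\mathcal C'$, by \eqref{eq:circles}, we get
$$|Y|_r\lesssim e^{k(\og-g)},\qquad|R_Y|\lesssim e^{-k(\og+g)}\ \hbox{ on }\mathcal C' .$$

{\it Step 3: reduction of the degree.} Let $a'$ be the radius of $\mathcal C'$, and let $x_1,\ldots,x_d\in\mathcal C'$ be the zeros of $\chi(\zeta)=(\zeta-x)^d-(a')^d$. The Lagrange polynomials of these nodes,
$$\ell_i(\zeta)=\frac{\chi(\zeta)}{\chi'(x_i)(\zeta-x_i)}=\frac1d\sum_{j<d}\Big(\frac{\zeta-x}{x_i-x}\Big)^j,$$
satisfy $|\ell_i|_r\le\Lambda^d$. Also, $|\chi(\xi)/\chi(\zeta)|\le\Lambda^d$ for $|\zeta|=r$. We define
$$B=\sum_i\frac{Y(x_i)}{q_k(x_i)}\,\ell_i,\qquad b=\chi(\xi)\,\frac{Y-Bq_k}{\chi}+B(\xi)\,q_k .$$
Then $b$ is a polynomial of degree at most $k$, and $b(\xi)=Y(\xi)=1$. We have $|B|_r\lesssim e^{-kg}$, and so $\|b\|_r\lesssim e^{k(\og-g)}$.

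The remainder associated with $Y-Bq_k$ is $S=R_Y-BR_k=O(\zeta^{d-k-2})$. That of its quotient by $\chi$ is $S/\chi$, minus the principal parts at the nodes. Hence, with $\tau_i=S(x_i)\ell_i(\xi)$,
$$R_b(\zeta)=\Big(\chi(\xi)\frac{S(\zeta)}{\chi(\zeta)}+B(\xi)R_k(\zeta)\Big)-\sum_i\tau_i\,\frac{\xi-x_i}{\zeta-x_i}.$$
The term in parentheses is $O(\zeta^{-k-1})$, and its value at $\xi$ is $R_Y(\xi)=0$. Thus
$$R_b(\xi)=-\sum_i\tau_i,\qquad L(\zeta^jb)=-\sum_i\tau_i(\xi-x_i)\,x_i^j\quad\hbox{for }j<k .$$
Since $|\tau_i|\lesssim e^{-k(\og+g)}$ and $|x_i|\le r$, the proof is complete. \fin

\medskip

For this polynomial, the two terms of \eqref{eq:main} which contain $\lambda$ have balanced bounds when $\lambda=e^{-4k\og(r)}$. This value depends on the unknown cut, but it can be estimated from the sequence. Let $n=\lfloor k/2\rfloor$, and let $\mathbf u\in\C^{k+1}$ and $\mathbf v\in\C^{n+1}$ be any unit vectors such that $H_k\mathbf u=0$ and $H_n\mathbf v=0$. We set
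\begin{equation}\label{eq:rule}
w_l=\sum_{j=0}^{k-1-l}u_{l+j+1}\sum_{i=0}^nv_i\,\Delta\bs_{i+j}\quad(0\le l<k),\qquad\lambda_k=\|\mathbf w\|^4 .
\end{equation}

\begin{theorem}\label{th:stahl}
Let Assumption \ref{as:stahl} hold, and let $\varepsilon>0$. For large $k$, all $\xi=1/z\in V$ and all $\lambda>0$,
\begin{equation}\label{eq:stahl}
|\bt_{k,\lambda}(z)-f(z)|\le(\vartheta+\vartheta^{-1})\,e^{-2(1-\varepsilon)kg(\xi)},\qquad\vartheta=\sqrt\lambda\,e^{2k\og(|\xi|)} .
\end{equation}
This remains true if each term $c_nz^n$ is perturbed by at most $\sqrt\lambda$. For exact data and large $k$, the parameter \eqref{eq:rule} is positive, and
$$|\bt_{k,\lambda_k}(z)-f(z)|\le e^{-2(1-\varepsilon)kg(\xi)},\qquad\xi=1/z\in V .$$
\end{theorem}

\pf On $V$, we have $0<\inf g\le g(\xi)\le\og(|\xi|)\le Cg(\xi)$. Thus \eqref{eq:stahl} follows from \eqref{eq:main} and from Lemma \ref{lem:b}, used with a smaller $\varepsilon$.

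The vectors $\mathbf u$ and $\mathbf v$ list the coefficients of $q_k(\xi\zeta)/\|q_k\|_r$ and $q_n(\xi\zeta)/\|q_n\|_r$, for some choice of the denominators. Since $q_nR_k$ vanishes at infinity, $W_{n,k}$ is the polynomial part of $q_kR_n$. Comparing the coefficients with \eqref{eq:rule}, we obtain
$$\|\mathbf w\|=\frac{\|W_{n,k}\|_r}{\|q_n\|_r\,\|q_k\|_r}.$$
The norms $\|\cdot\|_r$ and $|\cdot|_r$ differ here by a factor of at most $\sqrt{k+1}$. By Lemmas \ref{lem:poly}(c) and \ref{lem:pade}(a),
$$\log\|\mathbf w\|=\big((k-n)-n-k+o(k)\big)\,\og(r)=-(1+o(1))\,k\og(r),$$
uniformly on $V$. This is also uniform in the choice of the denominators: otherwise, bad choices along a sufficiently sparse sequence of values of $k$ would contradict these lemmas. Hence $\log\vartheta=o(k)\,g(\xi)$ for $\lambda=\lambda_k$, and \eqref{eq:stahl} gives the last claim. \fin

\subsection{Smaller values of the parameter}

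The factor $\vartheta^{-1}$ in \eqref{eq:stahl} cannot be improved exponentially. Let $K=[-1,0]\cup[2,3]$, and let $F$ be the Cauchy transform of its equilibrium measure, that is
$$f(z)=\frac{z(1-z)}{\sqrt{(1+z)(1-2z)(1-3z)}} .$$
This measure is regular, so that Assumption \ref{as:stahl} holds \cite[Ch.~3 and 6]{gop}. The map $\zeta\mapsto(\zeta-1)^2$ sends it to the arcsine measure of $[1,4]$, which gives $e^{-2g(1)}=1/3$.

\begin{theorem}\label{th:sharp}
For this series, let $0<\theta<1$, and let $\lambda=\lambda(k,z)>0$ satisfy $\vartheta\le\theta^k$ in a neighborhood $\Omega$ of $z=1$. Then
$$\liminf_{k\to\infty,\ k\ {\rm odd}}\ \sup_{z\in\Omega}|\bt_{k,\lambda}(z)-f(z)|^{1/k}\ge\frac1{3\theta}.$$
In particular, the errors are unbounded if $\theta<1/3$.
\end{theorem}

\pf Let $p_j$ be the orthonormal polynomials of the measure; $q_j$ is a multiple of $p_j$. By symmetry, $p_j(1)=0$ for odd $j$. For $j\ge1$, $p_{2j}$ is $\sqrt2$ times the Chebyshev polynomial of degree $j$ in the variable $(2(\zeta-1)^2-5)/3$, so that $p_{2j}(1)^2\le2\cdot9^j$. For odd $k$, the approximant $\pi_k$ has a pole at $1$, whose residue is the Christoffel number $1/\sum_{j<k}p_j(1)^2\ge3^{-k}$. It is the only zero of $q_k$ in $|\zeta-1|<1$, since a gap of the support contains at most one zero.

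Let $\theta<\tau<1$. By the residue theorem, there is $\xi$ with $|\xi-1|=\tau^k$ and $|F(\xi)-\pi_k(\xi)|\ge(3\tau)^{-k}$. By Lemma \ref{lem:pade}(a) and the harmonicity of $\log|q_k/(\zeta-1)|$ near $1$, we have $|q_k(\xi)|=\tau^ke^{kg(1)+o(k)}$. We apply \eqref{eq:compare} to the vector $\bg$ associated with $q_k/q_k(\xi)$, whose residual is zero, and get
$$|\bt_{k,\lambda}(z)-\pi_k(\xi)|\le(k+1)\sqrt\lambda\,\frac{\|q_k\|_r^2}{|q_k(\xi)|^2}\le(3\tau)^{-k}(\theta/\tau)^ke^{o(k)} .$$
Thus the error at $z=1/\xi$ is at least $\frac12(3\tau)^{-k}$ for large odd $k$. Let $\tau\to\theta$. \fin

\section{Conclusions}

A quadratic penalty, combined with the normalization $\sum\alpha_i=1$, gives the Shanks transformation error bounds which hold at every point. For perturbed coefficients, $\lambda=\delta^2$ yields the best exponent that can be guaranteed, in terms of $\omega\ge1/2$, without knowing the domain. For scalar functions with finitely many branch points, it yields the exponent of a known domain. For these functions and exact data, the rule \eqref{eq:rule} gives Stahl's rate uniformly. The last two results apply, componentwise, to the nonrational components of an algebraic solution branch of a polynomial system, expanded in powers of a parameter.

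The rates are asymptotic, and we have not tested the method numerically. We do not know whether the rates of Theorems \ref{th:branch} and \ref{th:stahl} can be reached for a vector series with a single set of coefficients $\alpha_i$.

\end{document}
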